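# Conformal Contraction from the Triangle Inequality: An Elementary Proof of the Distribution-Free Tracking Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the conformal contraction theorem of Wei, Ornik, and Tsukamoto. The theorem concerns an uncertain control-affine system driven by min-norm geodesic feedback and a learned uncertainty predictor. It assumes a uniformly bounded contraction metric, exchangeable calibration and test runs, and a Riemannian tracking error that is locally Lipschitz in time. It concludes that, with a prescribed probability, this error obeys an explicit exponential bound on a finite horizon. The original proof rests on the first variation of Riemannian energy and a comparison lemma for Dini derivatives. Ours estimates the length of one path made of three pieces. It invokes neither result, never differentiates the metric, and gives the same constants.

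## I. Introduction

A controller that relies on a learned model needs a certificate that turns prediction error into tracking error. Wei, Ornik, and Tsukamoto [1] obtained one for continuous-time nonlinear systems, with no assumption on the structure or distribution of the uncertainty. This paper shows that their certificate needs very little geometry.

Contraction theory [2] studies how neighboring trajectories approach each other in a Riemannian metric. Manchester and Slotine [3], [4] made it a design method in which the energy of a minimizing geodesic serves as a control Lyapunov function. Singh et al. [5] derived tracking bounds under bounded disturbances, and the deterministic part of [1] follows their argument. It differentiates the energy by the first variation formula, passes to the square root, and applies the comparison lemma [6]. The variation formula carries most of the work. It depends on the geodesic equation, and at the cut locus it must be replaced by a one-sided inequality [3, Sec. IV-A].

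Conformal prediction [7] supplies the disturbance bound in [1], through the rank of a test score among exchangeable calibration scores. Later work combines it with contraction for discrete-time stochastic systems with state-independent metrics [8] and for Koopman models [9]. These settings differ from that of [1, Thm. 1], for which we know no earlier proof other than the energy argument.

We prove [1, Thm. 1] by working directly with the distance. To connect the reference and the state a moment later, we step onto the current geodesic near its start, follow it, and step off near its end. The length of this path gives the required decay. The device is classical in metric geometry, where it proves the first variation inequality [10, Sec. 4.5], [11, Sec. 1.6]; see also [12]. Our contribution is to apply it at both ends of the controller's geodesic, where it replaces the whole energy argument. The statistical step is the standard one, and we include its proof.

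The complete proof consists of Lemma 1, Lemma 2, and the proof of Theorem 1. Beyond elementary calculus and probability, it uses one fact: an absolutely continuous function is differentiable almost everywhere and is the integral of its derivative. Lemma 3, which is independent of the rest, verifies the statement in [1] that the feedback is well defined along solutions of the geodesic equation.

### Notation

We write $\|v\|$ for the Euclidean norm, $\preceq$ for the semidefinite order, and $B^\dagger$ for the pseudo-inverse. For a positive definite matrix function $M$, we put $\langle v,w\rangle_p=v^\top M(p)w$ and $\|v\|_p=\langle v,v\rangle_p^{1/2}$. The time horizon is $\mathcal T=[0,T]$ with $T<\infty$.

## II. Preliminaries and Problem Formulation

### A. Contraction Theory

The plant and its reference obey

$$
\dot x=f(x)+B(x)u+\zeta(x,u),\qquad \dot{\bar x}=f(\bar x)+B(\bar x)\bar u. \tag{1}
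$$

Here $x,\bar x\in\mathcal X\subseteq\mathbb R^n$ and $u,\bar u\in\mathbb R^m$. The functions $f$ and $B=[b_1,\dots,b_m]$ are smooth and known, and $\zeta$ is unknown.

The regularity of $\mathcal X$ is implicit in [1], which treats it as a Riemannian manifold. We assume that $\mathcal X$ is connected and that, near each of its points, it is convex in some smooth local coordinates of $\mathbb R^n$. The latter holds for open sets, convex sets, and embedded submanifolds with or without boundary or corners.

**Definition 1 (Riemannian distance).** Let $M(x)\succ0$ be continuous. A smooth curve $c:[0,1]\to\mathcal X$ with velocity $c_\mu$ has length $L(c)=\int_0^1\|c_\mu\|_c\,d\mu$ and energy $E(c)=\int_0^1\|c_\mu\|_c^2\,d\mu$. The distance $d_{\rm RM}(p,p')$ is the infimum of $L(c)$ over such curves from $p$ to $p'$. A *minimizing geodesic* is such a curve $\gamma$ with $E(\gamma)=L(\gamma)^2=d_{\rm RM}(p,p')^2$.

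The distance satisfies the triangle inequality, because two curves can be joined smoothly by slowing them to rest at the junction. A minimizing geodesic has constant speed, because $\int_0^1(\|\gamma_\mu\|_\gamma-L(\gamma))^2d\mu=E(\gamma)-L(\gamma)^2=0$.

For a vector field $F$, put

$$
S_F=\frac{\partial F}{\partial x}^{\!\top}M+M\frac{\partial F}{\partial x}+\sum_{i=1}^nF_i\frac{\partial M}{\partial x_i}.
$$

The metric in [1] is smooth and satisfies the following conditions of [3], with constants $\lambda>0$ and $0<\underline m\le\overline m$:

$$
\underline mI\preceq M\preceq\overline mI, \tag{2a}
$$

$$
S_{b_i}=0\quad\text{for } i=1,\dots,m, \tag{2b}
$$

$$
\delta^\top(S_f+2\lambda M)\delta<0\quad\text{whenever }\delta\ne0\text{ and }B^\top M\delta=0. \tag{2c}
$$

We need one local estimate on the distance.

**Lemma 1.** *Let $p\in\mathcal X$. If the points $y(h)=p+hv+o(h)$ and $z(h)=p+hw+o(h)$ lie in $\mathcal X$ as $h\downarrow0$, then*

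$$
d_{\rm RM}(y(h),z(h))\le h\|w-v\|_p+o(h).
$$

*Proof.* The statement does not depend on the coordinates, so we may take $\mathcal X$ convex near $p$. The straight segment from $y(h)$ to $z(h)$ has velocity $h(w-v)+o(h)$, and $M\to M(p)$ uniformly along it. Its length is therefore $h\|w-v\|_p+o(h)$. ∎

### B. Conformal Prediction

The following coverage bound and its proof are standard [7]. Ties are allowed.

**Lemma 2.** *Let $s_1,\dots,s_{N+1}$ be exchangeable real random variables. Let $\alpha\in(0,1)$ satisfy $j_\alpha:=\lceil(1-\alpha)(N+1)\rceil\le N$, and let $s^{(j_\alpha)}$ be the $j_\alpha$-th smallest of $s_1,\dots,s_N$. Then*

$$
\Pr\big[s_{N+1}\le s^{(j_\alpha)}\big]\ge1-\alpha.
$$

*Proof.* Let $A_i$ be the event that fewer than $j_\alpha$ of the $N+1$ values are strictly below $s_i$. In every outcome, $A_i$ holds for the first $j_\alpha$ indices of a sorted list, so $\sum_i\Pr[A_i]\ge j_\alpha$. By exchangeability these probabilities are equal, so each is at least $j_\alpha/(N+1)\ge1-\alpha$. Finally, $A_{N+1}$ is the event $s_{N+1}\le s^{(j_\alpha)}$. ∎

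The condition $j_\alpha\le N$ says only that the order statistic exists, which [1] also needs.

### C. Problem Formulation

**Problem.** For the controller and score of [1], recalled next, bound the tracking error $d_{\rm RM}(\bar x(t),x(t))$ of a test run that is exchangeable with the calibration runs. The bound should have the form $c_1e^{-\lambda t}+c_2$, hold on $\mathcal T$ with probability at least $1-\alpha$, and have the constants of [1, Thm. 1]. A bound of this form is called *finite-time incremental exponential boundedness* (IEB) in [1].

## III. Control Design and Uncertainty Quantification

### A. Geodesic Feedback with Uncertainty Prediction

At time $t$, choose any minimizing geodesic $\gamma$ from $\bar x(t)$ to $x(t)$. The feedback $k$ is the vector $\kappa\in\mathbb R^m$ of least norm such that

$$
\big\langle\gamma_\mu(1),\,f(x)+B(x)(\bar u+\kappa)\big\rangle_x-\big\langle\gamma_\mu(0),\,\dot{\bar x}\big\rangle_{\bar x}\le-\lambda E(\gamma). \tag{3}
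$$

The applied input is

$$
u=\bar u+k-B(x)^\dagger\hat\zeta(x,u_-). \tag{4}
$$

Here $\hat\zeta$ is any predictor, trained beforehand and then held fixed. The delayed input is $u_-(t)=u(t-\Delta t)$ for $t\ge\Delta t$ and zero before, where $\Delta t>0$. The closed loop is

$$
\dot x=f(x)+B(x)(\bar u+k)+R,\qquad R=\zeta(x,u)-B(x)B(x)^\dagger\hat\zeta(x,u_-). \tag{5}
$$

Conditions (2b) and (2c) serve only to make (3) solvable. Solvability is stated in [1], and is obtained in [3] by integrating a differential controller along the geodesic. For completeness we verify it directly.

**Lemma 3.** *Let $M$ be smooth and satisfy (2b) and (2c). Suppose that $\gamma$ obeys the geodesic equation*

$$
\frac{d}{d\mu}(M\gamma_\mu)_i=\frac12\gamma_\mu^\top\frac{\partial M}{\partial x_i}\gamma_\mu,\qquad i=1,\dots,n,
$$

*as does every minimizing geodesic in the interior of $\mathcal X$. Then (3) has a solution.*

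*Proof.* For any smooth vector field $F$, the product rule gives

$$
\frac{d}{d\mu}\langle\gamma_\mu,F(\gamma)\rangle_\gamma=\frac12\gamma_\mu^\top S_F\gamma_\mu .
$$

Taking $F=b_i$ and using (2b) shows that $\beta=B^\top M\gamma_\mu$ is constant along $\gamma$. The terms in $\bar u$ therefore cancel in (3). Taking $F=f$ turns (3) into

$$
\beta^\top\kappa+\frac12\int_0^1\gamma_\mu^\top(S_f+2\lambda M)\gamma_\mu\,d\mu\le0.
$$

If $\beta\neq0$, a large multiple of $-\beta$ is a solution. If $\beta=0$, the integrand is nonpositive by (2c), and $\kappa=0$ is a solution. ∎

The constancy of $\beta$ is the classical Clairaut–Noether conservation law. The identity for $F=f$ is the usual link between the infinitesimal and endpoint forms of contraction; compare [13, Thm. 5].

### B. Uncertainty Quantification

A *run* consists of a reference $(\bar x,\bar u)$ and a closed-loop trajectory $(x,u)$ on $\mathcal T$, with states in $\mathcal X$, that satisfy (1) and (3)–(5) for almost every $t$. Right derivatives suffice in (1) and (5). As in [1], the existence of runs is part of the setting.

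The *score* of a run is

$$
s=\sup_{t\in\mathcal T}\|R(t)\|, \tag{6}
$$

which is taken to be finite, again as in [1]. We observe $N$ calibration runs with scores $s_1,\dots,s_N$, and the test run has score $s_{N+1}$. Each score is the same function of the states, inputs, and uncertainties of its run. Hence the exchangeability of these data, assumed in [1], makes the scores exchangeable.

## IV. Conformal Contraction from the Triangle Inequality

### A. Statistical Exponential Boundedness

**Theorem 1.** *Let $\mathcal X$ be as in Section II-A, let $M$ be continuous with $0\prec M\preceq\overline mI$, and let $\lambda>0$. Consider $N$ calibration runs and one test run with exchangeable scores (6), and let $\alpha\in(0,1)$ satisfy $j_\alpha\le N$. Suppose that the test error $d(t)=d_{\rm RM}(\bar x(t),x(t))$ is absolutely continuous on $\mathcal T$, as it is when locally Lipschitz. Put $\rho=\sqrt{\overline m}\,s^{(j_\alpha)}/\lambda$. Then*

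$$
\Pr\Big[d(t)\le\big(d(0)-\rho\big)e^{-\lambda t}+\rho\ \text{ for all }t\in\mathcal T\Big]\ge1-\alpha. \tag{7}
$$

*In particular, finite-time IEB holds with $c_1=|d(0)-\rho|$ and $c_2=\rho$, with probability at least $1-\alpha$.*

*Proof.* By Lemma 2, with probability at least $1-\alpha$ the test run satisfies

$$
\|R(t)\|_{x(t)}\le\sqrt{\overline m}\,s^{(j_\alpha)}=\lambda\rho\qquad\text{for all }t\in\mathcal T.
$$

Fix such an outcome. It suffices to show that

$$
\dot d\le-\lambda(d-\rho)\quad\text{almost everywhere.} \tag{8}
$$

Indeed, the absolutely continuous function $e^{\lambda t}(d(t)-\rho)$ is then nonincreasing, which gives the inequality in (7).

Fix $t\in(0,T)$ at which $d$ is differentiable and the equations of the run hold, and put $\ell=d(t)$. If $\ell=0$, then $d$ has a minimum at $t$, so $\dot d(t)=0$ and (8) holds.

If $\ell>0$, let $\sigma(r)=\gamma(r/\ell)$, $0\le r\le\ell$, be the controller's geodesic at unit speed. Its end velocities $e_0=\sigma'(0)$ and $e_1=\sigma'(\ell)$ are unit vectors at $\bar x$ and $x$. Dividing (3) by $\ell$, and using (5) and the Cauchy–Schwarz inequality, gives

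$$
\langle e_1,\dot x\rangle_x-\langle e_0,\dot{\bar x}\rangle_{\bar x}\le-\lambda\ell+\langle e_1,R\rangle_x\le-\lambda(\ell-\rho). \tag{9}
$$

Now fix $K>0$. For small $h>0$, travel from $\bar x(t+h)$ to $\sigma(Kh)$, then along $\sigma$ to $\sigma(\ell-Kh)$, and then to $x(t+h)$. We have $\sigma(Kh)=\bar x+hKe_0+o(h)$ and $\sigma(\ell-Kh)=x-hKe_1+o(h)$. The triangle inequality and Lemma 1 therefore give

$$
\begin{aligned}
d(t+h)&\le d_{\rm RM}\big(\bar x(t+h),\sigma(Kh)\big)+(\ell-2Kh)+d_{\rm RM}\big(\sigma(\ell-Kh),x(t+h)\big)\\
&\le\ell+h\big(\|Ke_0-\dot{\bar x}\|_{\bar x}-K\big)+h\big(\|Ke_1+\dot x\|_x-K\big)+o(h).
\end{aligned} \tag{10}
$$

Subtract $\ell$, divide by $h$, and let $h\downarrow0$. Then let $K\to\infty$. For a unit vector $e$ at a point $p$,

$$
\|Ke+v\|_p-K=\frac{2K\langle e,v\rangle_p+\|v\|_p^2}{\|Ke+v\|_p+K}\longrightarrow\langle e,v\rangle_p .
$$

Thus $\dot d(t)$ is at most the left side of (9), which proves (8). ∎

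Theorem 1 contains [1, Thm. 1], whose $N_2$ and $s_\zeta^{(j_\alpha)}$ are our $N$ and $s^{(j_\alpha)}$. That theorem bounds the probability separately for each $t$. The simultaneous form (7) implies this, and is also implicit in the proof in [1]. In both papers the probability is over the calibration and test runs jointly.

**Remark 1 (What is simplified).** The two deterministic arguments compare as follows.

| Step in [1] | Replacement here |
|---|---|
| First variation of energy, used without proof; its usual derivation differentiates under the integral, integrates by parts, and applies the geodesic equation | The path estimate (10), which uses only continuity of $M$ |
| Factorization $M=\Theta^\top\Theta$ and parallelism of the geodesic velocity | Unit speed, from Definition 1 |
| Passage from energy to distance, which divides by $d$ and so needs a further argument at $d=0$ | No such passage; $\dot d=0$ at a minimum |
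| Comparison lemma for Dini derivatives, then a convolution bound | Monotonicity of $e^{\lambda t}(d-\rho)$ |

Estimate (10) involves one geodesic at one time. It needs no uniqueness of that geodesic and no regularity of its dependence on $t$, so the cut locus is not a separate case.

### B. Statistically Robust Tubes

The invariant tube of [1, Cor. 1] follows at once.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that $d(0)\le\rho$ almost surely. Then, with probability at least $1-\alpha$, the state $x(t)$ lies in the closed Riemannian ball of radius $\rho$ about $\bar x(t)$ for all $t\in\mathcal T$.*

*Proof.* The term $(d(0)-\rho)e^{-\lambda t}$ in (7) is nonpositive. ∎

## V. A Closed-Form Example

The following system shows that the constants in Theorem 1 cannot be improved in general. Take

$$
\mathcal X=\mathbb R^2,\quad f=0,\quad B=M=I,\quad \zeta(x,u)=(x_2,0)^\top,\quad \hat\zeta=0,\quad \bar u=0.
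$$

Conditions (2) hold with $\underline m=\overline m=1$ and any $\lambda>0$, the last one vacuously. The least-norm solution of (3) is $k=-\lambda(x-\bar x)$.

Start each run at $x(0)=\bar x(0)=(0,Y)^\top$, where $Y$ is uniform on $[0,1]$ and independent between runs. Then $x_2\equiv Y$, the score is $Y$, and

$$
d(t)=\frac Y\lambda\big(1-e^{-\lambda t}\big).
$$

The event in (7) is exactly $s_{N+1}\le s^{(j_\alpha)}$. It has probability $j_\alpha/(N+1)$, which equals $1-\alpha$ when $(1-\alpha)(N+1)$ is an integer. In that case, replacing $\rho$ by $\eta\rho$ with $0<\eta<1$ lowers the probability to $\eta\,\mathbb E[s^{(j_\alpha)}]=\eta(1-\alpha)$.

## VI. Conclusion

For exchangeable runs of the geodesic controller with a bounded metric and an absolutely continuous tracking error, the bound of Wei, Ornik, and Tsukamoto follows from one triangle inequality and a count of ranks. Derivatives of the metric and the geodesic equation enter only in checking that the feedback is defined. The existence of closed-loop runs and their exchangeability remain hypotheses, as in the original theorem.
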